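\documentclass[conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE\bf The Exact Optimality Gap of Delay-agnostic Distributed Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous versions of DGD and DGD-ATC converge with fixed step-sizes that require no knowledge of the delays, but their limit is only an approximate optimum. This paper determines how inaccurate that limit can be. For smooth convex costs in dimension at least two, every symmetric averaging matrix, and every step-size in the delay-free range, we find the exact worst-case objective gap and consensus error, relative to the heterogeneity measure of Wu, Liu, Magn\'usson, and Johansson. The objective gap has a closed form with three regimes, and explicit two-dimensional problems approach it on every network. The earlier objective bound is too large by a factor that is at least nine and can be arbitrarily large, and DGD-ATC does not need a positive definite averaging matrix. In the first regime, which contains every case covered by that bound, no post-processing of the first-order information at the limit improves the constant. In the same regime we give a smaller bound for a prescribed condition number, which is attained on vertex-transitive networks in sufficiently high dimension.
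\end{abstract}

\section{Introduction}

Decentralized gradient descent (DGD) \cite{nedic,yuan} and its adapt-then-combine variant (DGD-ATC) \cite{chen} are among the simplest methods for minimizing a sum of costs over a network. They are also very tolerant of asynchrony. Wu, Liu, Magn\'usson, and Johansson \cite{wu} proved that, for smooth and strongly convex costs, both methods converge under unbounded delays with fixed step-sizes that contain no delay information.

This tolerance comes with an error. The iterates approach a fixed point of the synchronous method, and this point is in general neither a consensus nor an optimum. The delays affect when it is approached, but not where it lies. A user who wants a given accuracy therefore chooses the step-size from a bound on the error of the fixed point, and slack in that bound results in a needlessly small step-size.

The bounds in \cite[Lemmas 1--2]{wu}, which build on \cite{yuan}, grow linearly for small step-sizes and quadratically for large ones. For DGD-ATC they require a positive definite averaging matrix, although the convergence theorem in \cite{wu} does not. Other analyses give second-order bounds for small step-sizes \cite{chen,koloskova}, distance bounds and expansions under strong convexity \cite{larsson,versini}, and numerical worst-case estimates \cite{colla}. To our knowledge, the worst-case objective gap of the fixed point has not been determined.

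In this paper, we find how far the two lemmas of \cite{wu} can be improved. The errors are measured against $\Delta$, the difference between the optimal value and the sum of the local infima. We obtain the following results for convex costs with a common smoothness constant.
\begin{enumerate}
\item For every symmetric averaging matrix and every delay-free step-size, we determine the smallest constants in the bounds on the objective gap and on each node's consensus error, in any dimension $d\ge2$. For DGD, the objective gap is at most $t^2\Delta/(1+2t)$, where $t$ is the normalized step-size divided by the spectral gap. For DGD-ATC, negative eigenvalues create two further regimes.
\item In the first regime, we show that no other point computed from the local iterates, costs, and gradients at the limit has a better guarantee than the average.
\item In the same regime, we derive a smaller bound for costs with a given condition number. It is attained on vertex-transitive networks if $d$ is large enough.
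\end{enumerate}
These results give a necessary and sufficient step-size condition for a prescribed worst-case accuracy. They also show that DGD-ATC has a strictly smaller worst-case objective gap than DGD at every step-size in the delay-free range of DGD.

Section II states the problem and describes the fixed points. Section III constructs the worst-case instances, and Section IV presents the exact bounds. Section V evaluates them on a ring, and Section VI concludes. The proofs are in the Appendix.

\subsection*{Notation and Preliminaries}

The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-one vector, and $r^\pm=\max\{\pm r,0\}$. For an $n\times n$ matrix $T$ we write $\bT=T\otimes I_d$. For $\bx=(x_1,\dots,x_n)\in\R^{nd}$ we write $\bar x=\frac1n\sum_ix_i$ and $\bar\bx=\one\otimes\bar x$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz.

We use two standard facts. First, a convex $\ell$-smooth function $h$ satisfies \cite[Theorem 2.1.5]{nesterov}
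\begin{equation}\label{eq:smooth}
\begin{split}
&\tfrac1{2\ell}\|\nabla h(y)-\nabla h(x)\|^2\\
&\le h(y)-h(x)-\ip{\nabla h(x)}{y-x}\le\tfrac\ell2\|y-x\|^2 .
\end{split}
\end{equation}
If also $h\ge0$, the choice $y=x-\nabla h(x)/\ell$ gives $\|\nabla h(x)\|^2\le2\ell h(x)$. Second, $h$ is convex and $1$-smooth if and only if
\begin{equation}\label{eq:moreau}
h(y)=\min_c\left\{\chi(c)+\tfrac12\|y-c\|^2\right\}
\end{equation}
for a proper closed convex function $\chi$. In that case $\nabla h(y)=y-c$, where $c$ is the minimizer \cite[Chapters 12 and 18]{bauschke}.

\section{Problem Formulation and Fixed Points}

This section recalls the setting and the results of \cite{wu}, and writes the fixed points of both methods in one form.

\subsection{Consensus Optimization}

The $n\ge2$ nodes of a connected undirected graph seek to solve
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}\quad f(x)=\sum_{i=1}^nf_i(x),
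\end{equation}
where $f_i$ is known only to node $i$.

\begin{assumption}\label{as:cvx}
Every $f_i$ is convex, bounded below, and $L$-smooth. The set of minimizers of $f$ is non-empty and bounded.
\end{assumption}
\begin{assumption}\label{as:sc}
Every $f_i$ is strongly convex, with some positive modulus.
\end{assumption}

Let $f^\star$ be the optimal value and $F(\bx)=\sum_if_i(x_i)$. As in \cite{wu}, the heterogeneity of the costs is measured by
\begin{equation*}
\Delta=f^\star-\sum_{i=1}^n\inf f_i .
\end{equation*}

An averaging matrix $W=(w_{ij})$ is symmetric and stochastic, with positive entries exactly on the diagonal and on the edges. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We fix orthonormal eigenvectors $v_2,\dots,v_n\perp\one$ and set $\beta=\max\{|\lambda_2|,|\lambda_n|\}$.

\subsection{DGD and DGD-ATC}

With step-size $\alpha>0$, the synchronous methods are
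\begin{align*}
\text{DGD:}\quad&\bx^{k+1}=\bW\bx^k-\alpha\nabla F(\bx^k),\\
\text{DGD-ATC:}\quad&\bx^{k+1}=\bW(\bx^k-\alpha\nabla F(\bx^k)).
\end{align*}
In the asynchronous versions, a node performs its own block of the update with the values last received from its neighbors. A schedule is \emph{totally asynchronous} \cite{bertsekas} if every node updates infinitely often and the time stamps of the values it uses tend to infinity.

By \cite[Theorem 1]{wu}, under Assumptions \ref{as:cvx}--\ref{as:sc} and total asynchrony, the iterates converge to a fixed point $\bx^\star$ of the synchronous method if
\begin{equation}\label{eq:range}
\alpha L<2\min_iw_{ii}\ \text{(DGD)},\qquad \alpha L<2\ \text{(DGD-ATC)}.
\end{equation}
We call \eqref{eq:range} the delay-free range. With $\bar t=\alpha L/(1-\beta)$, the error bounds in \cite[Lemmas 1--2]{wu} read
\begin{equation}\label{eq:old}
f(\bar x^\star)-f^\star\le(2\bar t+\bar t^{\,2})\Delta,\quad
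\|x_i^\star-\bar x^\star\|^2\le\frac{2\bar t^{\,2}\Delta}{L}.
\end{equation}
They are stated for DGD under a step-size restriction, and for DGD-ATC when $W\succ0$.

\subsection{A Common Form of the Fixed Points}

Define $T=\sum_{k=2}^n\tau_kv_kv_k^T$ and $S=I+T$, where
\begin{equation*}
\tau_k=\frac{\alpha L}{1-\lambda_k}\ \text{(DGD)},\qquad
\tau_k=\frac{\alpha L\lambda_k}{1-\lambda_k}\ \text{(DGD-ATC)}.
\end{equation*}
In both cases $\tau_2\ge\dots\ge\tau_n$. The objective gap will depend only on
\begin{equation*}
t=\tau_2^+\qquad\text{and}\qquad s=\tau_n^- .
\end{equation*}
We have $s=0$ for DGD, and for DGD-ATC with $W\succeq0$. Otherwise $s=\alpha L|\lambda_n|/(1+|\lambda_n|)$. Hence $s<1$ throughout the delay-free range.

\begin{lemma}\label{lem:fix}
Suppose that Assumption \ref{as:cvx} holds. A point $\bx$ is a fixed point if and only if $\bg=\nabla F(\bx)/L$ satisfies
\begin{equation}\label{eq:fix}
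\sum_{i=1}^ng_i=0,\qquad \bx-\bar\bx=-\bT\bg .
\end{equation}
If $s<1$, a fixed point exists, and it is unique when Assumption \ref{as:sc} also holds.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:fix}.
\end{proof}

\section{Worst-case Problem Instances}

We now construct the problems that give the lower bounds. They are written for $L=1$. For general $L$, multiply all costs by $L$.

\subsection{Costs Built on Segments}

The first family is planar and is defined for every $W$. Choose $p,\xi\in\R^n$ orthogonal to $\one$, and scalars $\omega>0$ and $N>1$. Define
\begin{gather*}
g_i=(p_i,\xi_i/N),\quad x_i=-\textstyle\sum_jT_{ij}g_j,\quad c_i=x_i-g_i,\\
e_i=(-\omega p_i,N),\qquad r_i=\ip{g_i}{e_i-c_i},
\end{gather*}
and let
\begin{align}
\varphi_i(y)&=\min_{0\le\theta\le1}\Big\{(1-\theta)r_i^-+\theta r_i^+\nonumber\\
&\qquad\qquad+\tfrac12\|y-(1-\theta)c_i-\theta e_i\|^2\Big\},\label{eq:phi}\\
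f_i(y)&=(1-N^{-3})\varphi_i(y)+N^{-3}\big(r_i^-+\tfrac12\|y-c_i\|^2\big).\nonumber
\end{align}
For $d>2$, add half the squared norm of the remaining coordinates to every cost, and pad all points with zeros.

The function $\varphi_i$ is a long, almost vertical valley along the segment from $c_i$ to $e_i$. The slope of its floor is chosen so that the gradient at $x_i$ equals $g_i$. The method then stalls near height zero, although the total cost can be lower at height $N$. The last term of $f_i$ only adds strong convexity.

\begin{lemma}\label{lem:seg}
The costs $f_i$ satisfy Assumptions \ref{as:cvx}--\ref{as:sc} with $L=1$, and $f_i\ge\varphi_i\ge0$. The point $\bx$ is a fixed point with $\bar x=0$. Let $\varrho_i=\xi_i+p_i(Sp)_i-\omega p_i^2$. As $N\to\infty$, we have $x_i\to(-(Tp)_i,0)$ and
\begin{align}
\liminf2f(\bar x)&\ge\|Sp\|^2+2\textstyle\sum_i\varrho_i^-,\label{eq:seg1}\\
\limsup2f^\star&\le\omega^2\|p\|^2+2\textstyle\sum_i\varrho_i^+.\label{eq:seg2}
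\end{align}
Moreover, $\xi$ can be chosen so that the sums in \eqref{eq:seg1} and \eqref{eq:seg2} equal $\varrho^-$ and $\varrho^+$, respectively, where
\begin{equation}\label{eq:rho}
\varrho=p^TSp-\omega\|p\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:seg}.
\end{proof}

\subsection{Costs Built on Rays}

The second family has a prescribed modulus of strong convexity $q\in(0,1)$. It requires unit vectors $o_1,\dots,o_n\in\R^{d-1}$ with
\begin{equation}\label{eq:flat}
\textstyle\sum_jw_{ij}o_j=\lambda_2o_i\quad\text{for all }i.
\end{equation}
Such vectors exist if $W$ is invariant under a transitive group of node permutations and $d$ exceeds the multiplicity of $\lambda_2$. Indeed, the projector onto the eigenspace then has a constant diagonal, so the rows of an orthonormal eigenbasis have equal length. Two-node networks satisfy \eqref{eq:flat} with $d=2$, and uniform rings with $d=3$.

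Suppose that $t>0$. Given $\nu\in[q,1]$, choose $\phi\in[0,\pi/2]$ with $q+(1-q)\cos^2\phi=\nu$. Let $x_i=(o_i,0)$ and $g_i=-x_i/t$. Let $R_i$ be the ray from $x_i$ in the direction $(-o_i\cos\phi,\sin\phi)$, and define
\begin{equation*}
\begin{split}
f_i(y)={}&\frac1{2t^2}+\ip{g_i}{y-x_i}+\frac q2\|y-x_i\|^2\\
&+\frac{1-q}2\operatorname{dist}(y,R_i)^2 .
\end{split}
\end{equation*}

\begin{lemma}\label{lem:ray}
These costs are $q$-strongly convex and $1$-smooth, with minimum value zero, and $\bx$ is a fixed point. With $\psi=t^2/(1+2t)$,
\begin{equation*}
\frac2nf(\bar x)=\frac1\psi+1+q-\nu,\qquad
\frac2nf^\star\le\frac1\psi+\frac q\nu .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:ray}.
\end{proof}

\section{Optimality Gap Analysis}

Throughout this section, $W$, $\alpha$, $L$, and the method are fixed. We call a constant \emph{sharp} if, for every $d\ge2$, no smaller non-negative constant is valid for all problems that satisfy Assumptions \ref{as:cvx} and \ref{as:sc}. Sharpness thus holds for the given network and within the class of problems for which \cite{wu} proves convergence.

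\begin{theorem}[objective gap]\label{th:gap}
Suppose that Assumption \ref{as:cvx} holds and $s<1$. Every fixed point satisfies $f(\bar x^\star)-f^\star\le\Psi\Delta$, where
\begin{equation}\label{eq:Psi}
\Psi=\begin{cases}
\dfrac{t^2}{1+2t},& s\le\dfrac t{1+2t},\\[2ex]
\dfrac{(t+s)^2}{4(1+t)(1-s)},&\dfrac t{1+2t}\le s\le t,\\[2ex]
\dfrac{s^2}{1-s^2},& t\le s .
\end{cases}
\end{equation}
The constant $\Psi$ is sharp. If $s\ge1$ and $d\ge2$, no finite constant is valid.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:gap}.
\end{proof}

We call $s\le t/(1+2t)$ the \emph{first regime}. It always contains DGD. It contains DGD-ATC if $W\succeq0$, and also if $\lambda_2\ge|\lambda_n|$ and $\alpha L\le1$.

In the cases covered by \eqref{eq:old}, we have $s=0$ and $0<t\le\bar t$. The earlier constant therefore exceeds $\Psi$ by a factor of at least
\begin{equation*}
\frac{(2t+t^2)(1+2t)}{t^2}=5+2t+\frac2t\ge9 .
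\end{equation*}
The true gap is quadratic for small $t$ and linear for large $t$, which is the reverse of \eqref{eq:old}.

The consensus error of a node depends on the whole spectrum and on the position of the node.

\begin{theorem}[consensus error]\label{th:cons}
Suppose that Assumption \ref{as:cvx} holds and $s<1$. Let $\omega_0=\min\{1,2(1-s)\}$. Every fixed point satisfies $\|x_i^\star-\bar x^\star\|^2\le2K_i\Delta/L$, where
\begin{equation}\label{eq:Ki}
K_i=\inf_{0<\omega<\omega_0}\ \sum_{k=2}^n\frac{\tau_k^2\,(v_k)_i^2}{\omega(2+2\tau_k-\omega)} .
\end{equation}
The constant $K_i$ is sharp for every node $i$. If $s=0$, then $K_i=\sum_{k\ge2}\tau_k^2(v_k)_i^2/(1+2\tau_k)$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:cons}.
\end{proof}

The segment costs are badly conditioned. The next theorem quantifies the gain from a known condition number.

\begin{theorem}[given condition number]\label{th:sc}
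Suppose that $s\le t/(1+2t)$, and that every $f_i$ is $L$-smooth and $\mu$-strongly convex with $q=\mu/L\in(0,1)$. Let $\psi=t^2/(1+2t)$. Then $f(\bar x^\star)-f^\star\le\Psi_q\Delta$, where
\begin{equation}\label{eq:Psiq}
\Psi_q=\psi\left(\sqrt{1+q\psi}-\sqrt{q(1+\psi)}\right)^2 .
\end{equation}
If $t>0$ and \eqref{eq:flat} has a solution, some such problem with $\Delta>0$ attains equality.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:sc}.
\end{proof}

As $t\to0$, the constant $\Psi_q$ behaves like $(1-\sqrt q)^2t^2$. As $t\to\infty$, it tends to $(1-q)^2/(4q)$. Two-node networks satisfy \eqref{eq:flat}, so \eqref{eq:Psiq} cannot be improved as a function of $t$ and $q$. We do not claim that it is attained on every network.

One might hope to reduce the gap by reporting a different point, such as a weighted average or a gradient-corrected average. In the first regime this does not help.

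\begin{proposition}[post-processing]\label{pr:post}
Suppose that $s\le t/(1+2t)$ and $d\ge2$. Let $\hat x$ be any function of $W$, $\alpha$, $L$, and the triples $(x_i^\star,f_i(x_i^\star),\nabla f_i(x_i^\star))$, $i=1,\dots,n$. If $K\ge0$ and $f(\hat x)-f^\star\le K\Delta$ for all problems that satisfy Assumptions \ref{as:cvx}--\ref{as:sc}, then $K\ge t^2/(1+2t)$.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:prop}.
\end{proof}

Many papers measure heterogeneity by $\zeta^2=\sum_i\|\nabla f_i(z)\|^2$, where $z$ minimizes $f$. The same instances settle this version when $s=0$.

\begin{proposition}[gradient heterogeneity]\label{pr:zeta}
Suppose that Assumption \ref{as:cvx} holds and $s=0$. Every fixed point satisfies $f(\bar x^\star)-f^\star\le t^2\zeta^2/(2L)$. For $d\ge2$, no smaller constant is valid under Assumption \ref{as:cvx}.
\end{proposition}
\begin{proof}
See Appendix \ref{ap:prop}.
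\end{proof}

We finally return to the asynchronous methods.

\begin{corollary}[total asynchrony]\label{co:async}
Let $d\ge2$, let $\alpha$ satisfy \eqref{eq:range}, and fix any totally asynchronous schedule and any initial point.
\begin{enumerate}
\item For $\epsilon>0$, the guarantee $\lim_kf(\bar x^k)-f^\star\le\epsilon\Delta$ holds for all problems that satisfy Assumptions \ref{as:cvx}--\ref{as:sc} if and only if $\Psi\le\epsilon$. In the first regime, this means
\begin{equation}\label{eq:rule}
t\le\epsilon+\sqrt{\epsilon+\epsilon^2}.
\end{equation}
\item If $\alpha L<2\min_iw_{ii}$, then $\Psi$ is strictly smaller for DGD-ATC than for DGD.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{ap:async}.
\end{proof}

For comparison, \eqref{eq:old} certifies the same accuracy only if $\bar t\le\sqrt{1+\epsilon}-1<\epsilon/2$. The second claim adds worst-case accuracy to the two advantages of DGD-ATC noted in \cite{wu}, which are a wider step-size range and a better rate bound.

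\subsection{Comparison with Related Results}

We group the earlier work by the type of statement that it makes.

\noindent\textbf{\emph{first-order bounds}}: The objective bounds in \cite{yuan,wu} contain a term that is linear in $\alpha/(1-\beta)$. So does the bound in \cite{wu2}, which extends \cite{wu} to composite costs. For smooth costs, Theorems \ref{th:gap}--\ref{th:cons} replace \eqref{eq:old} by the best possible bounds and remove the condition $W\succ0$.

\noindent\textbf{\emph{small step-sizes and strong convexity}}: The quadratic order for small $t$ is not new. The convex analysis of Koloskova et al.\ \cite{koloskova} contains an error term of order $\alpha^2L\zeta^2/(1-\beta)^2$ when $\alpha L$ is a small multiple of $1-\beta$. Under strong convexity, \cite{chen,larsson} bound the distance from the fixed point to the optimum by $O(\alpha)$. Our results supply exact constants and matching instances, and they do not require $\alpha L$ to be small compared with $1-\beta$.

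\noindent\textbf{\emph{instance-wise and numerical results}}: Versini et al.\ \cite{versini} express the fixed point exactly for given quadratic costs and expand it in $\alpha$ for general costs. Colla and Hendrickx \cite{colla} compute worst-case bounds for a given number of iterations by semidefinite programming. We maximize the error of the limit over the whole function class in closed form.

\noindent\textbf{\emph{origin of the techniques}}: Adding instances of \eqref{eq:smooth} with suitable weights is the proof method of performance estimation \cite{taylor}. The function \eqref{eq:phi} is a two-point case of the smooth convex interpolants in \cite{taylor,drori}. The polynomial and the test vector in Appendix \ref{ap:gap} come from the classical proof of the Kantorovich inequality \cite{horn}.

\section{Numerical Illustration}

Table \ref{tab:ring} evaluates the formulas on a ring with $n=8$ and all non-zero weights equal to $1/3$. Here $\lambda_2=\beta=(1+\sqrt2)/3$ and $\lambda_n=-1/3$. Since $W$ is indefinite, \eqref{eq:old} does not apply to DGD-ATC. All values of $\Psi$ are exact worst cases for $d\ge2$, and those of $\Psi_{0.1}$ for $d\ge3$.

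\begin{table}[!htb]
\centering
\caption{Constants multiplying $\Delta$ in the objective gap.}
\label{tab:ring}
\begin{tabular}{c|ccc|cc}
\hline
&\multicolumn{3}{c|}{DGD}&\multicolumn{2}{c}{DGD-ATC}\\
$\alpha L$&bound \eqref{eq:old}&$\Psi$&$\Psi_{0.1}$&$\Psi$&$\Psi_{0.1}$\\
\hline
$0.01$&0.105&0.00238&0.00111&0.00157&0.00073\\
$0.1$&1.29&0.130&0.0582&0.0931&0.0423\\
$1/3$&6.33&0.660&0.258&0.504&0.204\\
$1$&--&--&--&1.84&0.567\\
$1.9$&--&--&--&3.72&--\\
\hline
\end{tabular}
\end{table}

The last two rows are outside the delay-free range of DGD, and the last row is in the second regime of \eqref{eq:Psi}. The experiments in \cite{wu} use the rules $\alpha L=\min_iw_{ii}$ for DGD and $\alpha L=1$ for DGD-ATC. On this ring, the larger step-size of DGD-ATC makes its worst-case gap almost three times that of DGD, although DGD-ATC has the smaller gap at equal step-sizes.

\section{Conclusion}

We have determined the worst-case objective gap and consensus error of the limits of asynchronous DGD and DGD-ATC, for smooth convex costs in dimension at least two, every symmetric averaging matrix, and every delay-free step-size. In the first regime, we also ruled out gains from post-processing and found the best bound in terms of the condition number and $t$. We have not determined the exact constants in dimension one or for unequal smoothness constants. For a given condition number, they remain open outside the first regime and on networks where \eqref{eq:flat} has no solution.

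\appendix

Dividing the costs by $L$ and multiplying $\alpha$ by $L$ changes neither the iterates nor $T$, so we take $L=1$. In the upper bounds we also shift the costs so that $\inf f_i=0$, which gives $\Delta=f^\star$. The instances of Section III have non-negative costs, so they satisfy $\Delta\le f^\star$. We write $\bx$ for the fixed point and $\bg=\nabla F(\bx)$.

\subsection{Proof of Lemma \ref{lem:fix}}\label{ap:fix}

The fixed-point equation is $(I-\bW)\bx=-\alpha\bg$ for DGD and $(I-\bW)\bx=-\alpha\bW\bg$ for DGD-ATC. Its component along $\one$ is $\sum_ig_i=0$. Its components along $v_2,\dots,v_n$ give the second equation in \eqref{eq:fix}.

Let $s<1$, so that $S\succ0$. Represent $f_i$ by $\chi_i$ as in \eqref{eq:moreau}, and note that $\chi_i\ge f_i\ge0$. Consider the proper closed convex function
\begin{equation*}
\Phi(\bc)=\sum_i\chi_i(c_i)+\tfrac12\ip{\bc-\bar\bc}{\bS^{-1}(\bc-\bar\bc)} .
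\end{equation*}
On a sublevel set of $\Phi$, both $\sum_i\chi_i(c_i)$ and $\|\bc-\bar\bc\|$ are bounded. Hence so is $f(\bar c)\le\sum_i\chi_i(c_i)+\frac12\|\bc-\bar\bc\|^2$. A convex function with a non-empty bounded set of minimizers has bounded sublevel sets, so $\bar c$ is bounded too. Thus $\Phi$ has a minimizer $\bc$.

Put $\bg=-\bS^{-1}(\bc-\bar\bc)$ and $\bx=\bc+\bg$. Then $\sum_ig_i=0$, and optimality gives $g_i\in\partial\chi_i(c_i)$. This means that $\nabla f_i(x_i)=g_i$. Since $\bx-\bar\bx=-\bS\bg+\bg=-\bT\bg$, the point $\bx$ is a fixed point.

For two fixed points, \eqref{eq:smooth} and \eqref{eq:fix} give
\begin{equation*}
\|\bg-\bg'\|^2\le\ip{\bg-\bg'}{\bx-\bx'}\le s\|\bg-\bg'\|^2 .
\end{equation*}
So $\bg=\bg'$, and Assumption \ref{as:sc} implies $\bx=\bx'$.

\subsection{Proof of Lemma \ref{lem:seg}}\label{ap:seg}

The function $\varphi_i$ has the form \eqref{eq:moreau}, with $\chi$ affine on a segment and infinite elsewhere. It is therefore convex and $1$-smooth, and it is clearly non-negative. Taking $\theta=0$ shows that $f_i\ge\varphi_i$. Moreover, $f_i$ is $1$-smooth and $N^{-3}$-strongly convex.

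At $y=x_i$, the expression in \eqref{eq:phi} is convex in $\theta$, and its derivative at $\theta=0$ is $r_i-\ip{g_i}{e_i-c_i}=0$. Thus $\theta=0$ is optimal and
\begin{equation*}
\nabla f_i(x_i)=\nabla\varphi_i(x_i)=x_i-c_i=g_i .
\end{equation*}
Since $\sum_ig_i=0$ and $T\one=0$, we get $\bar x=0$ and \eqref{eq:fix}.

We have $c_i=-((Sp)_i,(S\xi)_i/N)$. Hence $r_i=\varrho_i+\xi_i(S\xi)_i/N^2\to\varrho_i$, and the limit of $x_i$ is as stated.

Let $\theta_N$ attain the minimum in $\varphi_i(0)$. This minimum is at most $r_i^-+\frac12\|c_i\|^2$, which is bounded in $N$. The second coordinate of $(1-\theta_N)c_i+\theta_Ne_i$ is $\theta_NN+O(1/N)$, so $\theta_N\to0$. Dropping that coordinate gives $\liminf\varphi_i(0)\ge\varrho_i^-+\frac12(Sp)_i^2$, which proves \eqref{eq:seg1}.

At $z=(0,N)$, the choice $\theta=1$ gives $\varphi_i(z)\le r_i^++\frac12\omega^2p_i^2$. The last term of $f_i(z)$ is $O(1/N)$. Since $f^\star\le f(z)$, this proves \eqref{eq:seg2}.

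Finally, the vector with entries $\xi_i=\varrho/n-p_i(Sp)_i+\omega p_i^2$ is orthogonal to $\one$ and makes every $\varrho_i$ equal to $\varrho/n$.

\subsection{Proof of Lemma \ref{lem:ray}}\label{ap:ray}

Half the squared distance to a ray is convex and $1$-smooth, which gives the curvature bounds. By \eqref{eq:flat}, $\sum_io_i=0$ and $\bT\bx=t\bx$. Since $\nabla f_i(x_i)=g_i$, condition \eqref{eq:fix} holds with $\bar x=0$. The projection of $x_i-g_i$ onto $R_i$ is $x_i$. It follows that $f_i$ and $\nabla f_i$ both vanish at $x_i-g_i$.

For $y=(0,b)$ with $b\ge0$, we have $\ip{g_i}{y-x_i}=1/t$ and $\operatorname{dist}(y,R_i)^2=(\sin\phi-b\cos\phi)^2$. Also $(1-q)\cos^2\phi=\nu-q$ and $(1-q)\sin^2\phi=1-\nu$. Therefore
\begin{equation*}
2f_i(y)=\frac1\psi+1+q-\nu-2b\sqrt{(\nu-q)(1-\nu)}+\nu b^2 .
\end{equation*}
The choices $b=0$ and $b=\sqrt{(\nu-q)(1-\nu)}/\nu$ give the two claims.

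\subsection{Proof of Theorem \ref{th:gap}}\label{ap:gap}

Step 1 bounds $f(\bar x)$ from above and $f^\star$ from below. Step 2 compares the two bounds, and Step 3 proves sharpness.

\textbf{Step 1: two estimates.} Let $m=F(\bx)-\frac12\|\bg\|^2$. Then $m\ge0$ because the costs are non-negative. By \eqref{eq:fix},
\begin{equation}\label{eq:cancel}
\ip{\bg}{\one\otimes y-\bx}=\ip{\bg}{\bT\bg}\quad\text{for all }y\in\R^d .
\end{equation}
The upper bound in \eqref{eq:smooth} therefore gives
\begin{equation}\label{eq:up}
f(\bar x)\le F(\bx)+\ip{\bg}{\bT\bg}+\tfrac12\|\bT\bg\|^2=m+\tfrac12\|\bS\bg\|^2 .
\end{equation}
Let $z$ minimize $f$, and put $\bu=\nabla F(\one\otimes z)$. The lower bound in \eqref{eq:smooth} and \eqref{eq:cancel} give
\begin{equation*}
f^\star\ge m+\ip{\bg}{\bS\bg}-\ip{\bu}{\bg}+\tfrac12\|\bu\|^2 .
\end{equation*}
Non-negativity of the costs gives $f^\star\ge\frac12\|\bu\|^2$. Add these two inequalities with weights $\omega$ and $1-\omega$, and use $\|\bu-\omega\bg\|^2\ge0$. For every $\omega\in[0,1]$, we obtain
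\begin{equation}\label{eq:low}
f^\star\ge\omega m+\omega\ip{\bg}{\bS\bg}-\tfrac12\omega^2\|\bg\|^2 .
\end{equation}

\textbf{Step 2: the upper bound.} Set
\begin{gather*}
\hat t=\max\{t,s\},\qquad\hat s=\max\{s,t/(1+2t)\},\\
a=1+\hat t,\quad b=1-\hat s,\quad
\omega=\frac{2ab}{a+b},\quad\Lambda=\frac{(a+b)^2}{4ab}.
\end{gather*}
Substitution in each of the three regimes shows that $\Lambda=1+\Psi$. By definition, $\hat t/(1+2\hat t)\le\hat s\le\hat t$. The left inequality is equivalent to $\omega\le1$, and the right one to $a+b\ge2$. Since $2\Lambda\omega=a+b$ and $\Lambda\omega^2=ab$, \eqref{eq:up} and \eqref{eq:low} yield
\begin{equation*}
\begin{split}
f(\bar x)-\Lambda f^\star\le{}&\Big(1-\frac{a+b}2\Big)m\\
&+\tfrac12\ip{\bg}{(\bS-aI)(\bS-bI)\bg} .
\end{split}
\end{equation*}
The first term is non-positive. So is the second, because all eigenvalues of $S$ lie in $[b,a]$.

\textbf{Step 3: sharpness.} Suppose that a constant $K\ge0$ is valid. The instances of Lemma \ref{lem:seg} then satisfy $f(\bar x)\le(1+K)f^\star$. Letting $N\to\infty$ gives
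\begin{equation}\label{eq:ratio}
1+K\ge\frac{\|Sp\|^2+2\varrho^-}{\omega^2\|p\|^2+2\varrho^+}
\end{equation}
for all non-zero $p\perp\one$ and all $\omega>0$. The case $t=s=0$ is trivial. Otherwise we choose as follows.
\begin{enumerate}
\item If $s\le t/(1+2t)$, take $p=v_2$ and $\omega=1$. Then $\varrho=t$, and the ratio is $(1+t)^2/(1+2t)$.
\item If $t/(1+2t)<s<t$, take $p=\sqrt b\,v_2+\sqrt a\,v_n$, with $a$, $b$, and $\omega$ as in Step 2. Then $\|p\|^2=a+b$, $p^TSp=2ab$, and $\|Sp\|^2=ab(a+b)$. So $\varrho=0$, and the ratio is $(a+b)^2/(4ab)$.
\item If $t\le s$, take $p=v_n$ and $\omega=1-s^2$. Then $\varrho=-s(1-s)$, and the ratio is $1/(1-s^2)$.
\end{enumerate}
In each case the ratio equals $1+\Psi$.

If $s\ge1$, take $p=v_n$. Then $\varrho=1-s-\omega\le-\omega$, so the ratio in \eqref{eq:ratio} is at least $2/\omega$. This is unbounded as $\omega\to0$.

\subsection{Proof of Theorem \ref{th:cons}}\label{ap:cons}

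Let $J(\omega)$ be the sum in \eqref{eq:Ki}, let $y$ be the $i$th column of $T$, and put $Q_\omega=2\omega S-\omega^2I$. For $0<\omega<\omega_0$, we have $Q_\omega\succ0$ and $J(\omega)=y^TQ_\omega^{-1}y$. Apply the Cauchy--Schwarz inequality to each coordinate of $x_i-\bar x=-\sum_jy_jg_j$, and then use \eqref{eq:low}. This gives
\begin{equation*}
\|x_i-\bar x\|^2\le J(\omega)\ip{\bg}{(Q_\omega\otimes I_d)\bg}\le2J(\omega)f^\star,
\end{equation*}
which proves the bound. If $s=0$, every denominator in \eqref{eq:Ki} increases on $(0,1]$, so the infimum is the value at $\omega=1$.

For sharpness, we may assume $y\ne0$. Delete the terms of $J$ with zero numerator, and extend $J$ to $\omega_0$ by its limit, which may be infinite. Since $J\to\infty$ as $\omega\to0$, the value $K_i>0$ is attained at some $\omega\in(0,\omega_0]$. Summing over the remaining indices, define
\begin{equation*}
p=\sum_k\frac{\tau_k(v_k)_i}{\omega(2+2\tau_k-\omega)}\,v_k .
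\end{equation*}
Then $y^Tp=p^TQ_\omega p=K_i$, and $J'(\omega)=-2\varrho$ with $\varrho$ as in \eqref{eq:rho}. Hence $\varrho=0$ if $\omega<\omega_0$, and $\varrho\ge0$ if $\omega=\omega_0$.

If $\omega=\omega_0<1$, then $Q_\omega v_n=0$. Finiteness of $J(\omega)$ then forces $y\perp v_n$ and $p\perp v_n$. Adding $cv_n$ to $p$ leaves $y^Tp$ and $p^TQ_\omega p$ unchanged and lowers $\varrho$ by $c^2(1-s)$. We can therefore arrange that $\varrho=0$.

In all cases we now have $\varrho^+=\omega\varrho$, so
\begin{equation*}
\omega^2\|p\|^2+2\varrho^+=p^TQ_\omega p=K_i .
\end{equation*}
Lemma \ref{lem:seg} gives instances with $\limsup2\Delta\le K_i$ and $\|x_i-\bar x\|^2\to(y^Tp)^2=K_i^2$. Thus no smaller constant is valid.

\subsection{Proof of Theorem \ref{th:sc}}\label{ap:sc}

If $t=0$, the claim follows from Theorem \ref{th:gap}, so let $t>0$. The proof uses the following inequality. For quadratic functions it reduces to $H+qH^{-1}\preceq(1+q)I$ for $qI\preceq H\preceq I$.

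\begin{lemma}\label{lem:kant}
Let $\varphi$ be $q$-strongly convex and $1$-smooth with $0<q<1$, and let $\varphi(0)=0$ and $\nabla\varphi(0)=0$. If $1\le\Lambda\le1/q$ and $\nu=\sqrt{q\Lambda}$, then for all $a,b\in\R^d$,
\begin{equation*}
\varphi(a)\le\Lambda\varphi(b)+\tfrac{1+q}2\|a\|^2-\nu\ip ab .
\end{equation*}
\end{lemma}
\begin{proof}
The function $h=\varphi-\frac q2\|\cdot\|^2$ is convex and $\ell$-smooth with $\ell=1-q$. Put $A=\nabla h(a)$ and $B=\nabla h(b)$. By \eqref{eq:smooth},
\begin{align*}
h(a)&\le\ip Aa-\tfrac1{2\ell}\|A\|^2,\\
h(a)-h(b)&\le\ip A{a-b}-\tfrac1{2\ell}\|A-B\|^2,\\
-h(b)&\le-\tfrac1{2\ell}\|B\|^2 .
\end{align*}
Add these with the non-negative weights $1-\nu$, $\nu$, and $\Lambda-\nu$. Because
\begin{equation*}
\|A\|^2-2\nu\ip AB+\Lambda\|B\|^2\ge\Big(1-\frac{\nu^2}\Lambda\Big)\|A\|^2=\ell\|A\|^2,
\end{equation*}
we obtain
\begin{equation*}
h(a)-\Lambda h(b)\le\ip A{a-\nu b}-\tfrac12\|A\|^2\le\tfrac12\|a-\nu b\|^2 .
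\end{equation*}
Adding $\frac q2\|a\|^2-\frac{\nu^2}2\|b\|^2$ to both sides gives the claim.
\end{proof}

\textbf{Step 1: the constant.} Consider the equation
\begin{equation}\label{eq:Lam}
\frac{\Lambda-1}\psi=1+q-2\sqrt{q\Lambda}.
\end{equation}
Comparing the two sides at $\Lambda=1$ and $\Lambda=1/q$ shows that it has a root between these values. Solving the quadratic in $\sqrt\Lambda$ gives $\sqrt\Lambda=\sqrt{(1+\psi)(1+q\psi)}-\psi\sqrt q$. Inserting this in the right-hand side of \eqref{eq:Lam} gives $\Lambda=1+\Psi_q$. Let $\nu=\sqrt{q\Lambda}\in[q,1]$.

\textbf{Step 2: the upper bound.} Let $z$ minimize $f$. Apply Lemma \ref{lem:kant} to $y\mapsto f_i(x_i+y)-f_i(x_i)-\ip{g_i}y$, with $a=\bar x-x_i$ and $b=z-x_i$. When summed over $i$, both $\|a\|^2$ and $\ip ab$ give $\|\bT\bg\|^2$. With $M=F(\bx)+\ip{\bg}{\bT\bg}$, \eqref{eq:cancel} and \eqref{eq:Lam} yield
\begin{equation*}
f(\bar x)-M\le\Lambda(f^\star-M)+\frac{\Lambda-1}{2\psi}\|\bT\bg\|^2 .
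\end{equation*}
The roots of $\tau^2=\psi(1+2\tau)$ are $t$ and $-t/(1+2t)$. In the first regime, all eigenvalues of $T$ lie between them. Together with $F(\bx)\ge\frac12\|\bg\|^2$, this gives
\begin{equation*}
\|\bT\bg\|^2\le\psi\ip{\bg}{(I+2\bT)\bg}\le2\psi M .
\end{equation*}
Hence $f(\bar x)\le\Lambda f^\star$.

\textbf{Step 3: equality.} Use Lemma \ref{lem:ray} with this $\nu$. By \eqref{eq:Lam} and $\nu^2=q\Lambda$,
\begin{equation*}
\frac1\psi+1+q-\nu=\frac\Lambda\psi+\nu=\Lambda\Big(\frac1\psi+\frac q\nu\Big).
\end{equation*}
So $f(\bar x)\ge\Lambda f^\star$, and equality holds by Step 2. Since $f(\bar x)>0$, we also have $\Delta=f^\star>0$.

\subsection{Proofs of Propositions \ref{pr:post} and \ref{pr:zeta}}\label{ap:prop}

If $t=0$, both statements follow from Theorem \ref{th:gap}, so let $t>0$. Take the segment costs with $p=v_2$, $\xi=0$, and $\omega=1$. Then $x_i=(-tp_i,0)$, $g_i=(p_i,0)$, and $r_i=\varrho_i=tp_i^2$.

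For $y=(y_1,y_2)$ with $y_2\le0$, we have
\begin{equation*}
\begin{split}
2\varphi_i(y)&\ge\min_{\theta\ge0}\left\{(y_1+(1+t)p_i-\theta tp_i)^2+\theta^2N^2\right\}\\
&\ge\frac{N^2}{N^2+t^2}\,(y_1+(1+t)p_i)^2 ,
\end{split}
\end{equation*}
where we used $|p_i|\le1$. Since $p\perp\one$ and $\|p\|=1$, summation gives
\begin{equation}\label{eq:half}
2\sum_i\varphi_i(y)\ge\frac{N^2(1+t)^2}{N^2+t^2}\qquad\text{if }y_2\le0 .
\end{equation}

\subsubsection{Proposition \ref{pr:post}}
Changing the sign of the second coordinate gives a second instance with the same optimal value and the same triples. By Lemma \ref{lem:fix}, each instance has only this fixed point. The rule therefore returns the same point $\hat x$ for both, and \eqref{eq:half} bounds $2f(\hat x)$ from below for at least one of them. By \eqref{eq:seg2}, $\limsup2f^\star\le1+2t$. Hence $1+K\ge(1+t)^2/(1+2t)$.

\subsubsection{Proposition \ref{pr:zeta}}
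For any problem, subtracting \eqref{eq:low} with $\omega=1$ from \eqref{eq:up} gives $f(\bar x)-f^\star\le\frac12\|\bT\bg\|^2$. The blocks of $\bu=\nabla F(\one\otimes z)$ sum to zero. Monotonicity of $\nabla F$ and \eqref{eq:fix} thus give $\ip{\bg}{\bT\bg}\le\ip{\bu}{\bT\bg}$. Since $T\succeq0$, the Cauchy--Schwarz inequality implies $\ip{\bg}{\bT\bg}\le\ip{\bu}{\bT\bu}$. Therefore
\begin{equation*}
\|\bT\bg\|^2\le t\ip{\bg}{\bT\bg}\le t^2\zeta^2 .
\end{equation*}

For the lower bound, use the functions $\varphi_i$ as the costs. They are coercive, so they satisfy Assumption \ref{as:cvx}, and $\bx$ is a fixed point. At $z=(0,N)$ we have $z-e_i=g_i$. The derivative of the expression in \eqref{eq:phi} therefore vanishes at $\theta=1$, and $\nabla\varphi_i(z)=g_i$. Hence $z$ is optimal, $\zeta=1$, and $f^\star=t+\frac12$. By \eqref{eq:half}, the lower limit of the gap is at least $t^2/2$.

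\subsection{Proof of Corollary \ref{co:async}}\label{ap:async}

By \cite[Theorem 1]{wu} and Lemma \ref{lem:fix}, the iterates converge to the unique fixed point. The first claim thus follows from Theorem \ref{th:gap}, and \eqref{eq:rule} is obtained by solving $t^2\le\epsilon(1+2t)$.

For the second claim, Step 2 of Appendix \ref{ap:gap} shows that $\Psi$ is strictly increasing in $(1+\hat t)/(1-\hat s)\ge1$. Let $t_D>0$ be the value of $t$ for DGD. For DGD-ATC, $t=(t_D-\alpha L)^+<t_D$. It suffices to show that also $s<t_D/(1+2t_D)$, since then both $\hat t$ and $\hat s$ are smaller than for DGD.

This is clear if $\lambda_n\ge0$. Otherwise let $l=|\lambda_n|$ and $\gamma=\alpha L/(1+l)\le t_D$, so that $s=l\gamma$. Gershgorin's theorem gives $\alpha L<2\min_iw_{ii}\le1-l$. Hence
\begin{equation*}
l(1+2\gamma)<\frac{l(3-l)}{1+l}\le1 ,
\end{equation*}
and $s<\gamma/(1+2\gamma)\le t_D/(1+2t_D)$.

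\end{document}
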